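# A Short Convergence Proof and an Exact Stability Condition for Distributed Emergency Frequency Control in Multi-Infeed Hybrid AC-DC Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Shen and Wang proposed a semi-distributed and a fully-distributed emergency frequency control (EFC) law for multi-infeed hybrid AC-DC (MIDC) systems, and stated that the closed loop converges to an equilibrium. This paper gives a short convergence proof based on one identity for the distance between two solutions. We use their setting: DC power flow, no dead zone, and a feasible optimal EFC problem. Under both laws, from every admissible initial state, the frequency is restored and the power injections converge to their optimal values. Under the semi-distributed law the whole state converges. Under the fully-distributed law the original claim needs a correction, because controller variables can oscillate forever. An eigenvector condition decides the matter. If it holds, every solution converges. If it fails, non-convergent solutions start arbitrarily close to every equilibrium. The condition holds for almost all gains, and for all gains when there are no passive buses. A four-bus example violates it.

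**Index Terms.** Multi-infeed hybrid AC-DC system, distributed emergency frequency control, primal-dual dynamics, asymptotic stability.

## I. Introduction

### A. Motivation

The EFC strategy of [1] coordinates generators and HVDC links after a large power imbalance, so as to restore the frequency at least cost within the line limits. Its main guarantee is [1, Theorem 3]: there is a domain $\Psi$ of initial states from which the fully-distributed closed loop converges to an equilibrium. The theorem is presented as asymptotic stability, and its proof puts no restriction on the initial state. The semi-distributed law is treated by analogy.

Two features of the closed loop make such a result delicate.

*1) Discontinuous Dynamics.* The multipliers of the line limits are projected to stay nonnegative. For this reason [1] combines saddle-point inequalities with an invariance principle for Carathéodory systems.

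*2) Passive Buses.* A passive bus carries controller states but has no actuator and no damping. These states can oscillate without affecting the grid, a possibility that the argument in [1] overlooks.

This paper handles both features with one elementary argument.

### B. Literature Review

The relevant work falls into three categories. The first applies invariance principles under strict convexity or concavity. Cherukuri, Mallada and Cortés [2] made the analysis of Feijer and Paganini [3] rigorous by means of the principle of Bacciotti and Ceragioli [4]. Mallada, Zhao and Low [5] used this route for frequency control with virtual flows. Their basic model has damping and a controllable load at every bus, unlike the model of [1].

The second category uses the fact that solutions of a monotone system never move apart. Dafermos and Slemrod [6] showed that a contraction semigroup acts isometrically on its limit sets, and Goebel [7] treated saddle-point dynamics through monotone mappings. Lemma 1 and Step 1 below are instances of these known ideas.

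The third category drops strictness and is the closest to this paper. Holding and Lestas [8] proved that limit solutions of projected saddle-point dynamics obey linear equations and may oscillate. Their theory is much more general than what is needed here, and rests on flows of isometries and faces of convex sets. Hauswirth *et al.* [9] obtained linear limit dynamics from an invariance principle, assuming strict complementarity. You, Liu and Mallada [10] obtain convergence from an observability certificate, which has to be found for each system.

### C. Contribution

Under Assumptions 1 and 2 below, the contributions are as follows.

- Both laws are treated by one short proof (Theorem 2). It uses no saddle-point inequality, no invariance principle, no theory of faces and no strict complementarity. The linearity of limit solutions, known from [8], is obtained in a few lines by comparing a solution with its own time shifts.
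- The exact range of validity of [1, Theorem 3] is determined (Theorems 2 and 3). The domain $\Psi$ can be a neighborhood of an equilibrium if and only if there is no *hidden mode*, and it can then be the whole admissible set. For all parameter values, an explicit convex set of convergent initial states is given.
- Hidden modes are shown to be absent for almost all gains (Theorem 4) and present in a four-bus system. Hence the original theorem, read as asymptotic stability, is false without an extra condition. The physical conclusions of [1] need no such condition.

### D. Organization

Sections II and III recall the model and the control laws. Section IV contains the theorems and their proofs. Section V presents the example, and Section VI concludes.

## II. State Model of MIDC System

The buses $\mathcal N$ are partitioned into generator buses $\mathcal N_G$, HVDC buses $\mathcal N_D$ and passive buses $\mathcal N_P$. The actuated buses are $\mathcal A=\mathcal N_G\cup\mathcal N_D$. Let $C$ be the incidence matrix, $B$ the positive diagonal matrix of susceptances, and $L=CBC^T$.

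**Assumption 1:** The network is connected, $\mathcal N_G$ and $\mathcal N_D$ are nonempty, and the DC power flow model is used. As in the stability analysis of [1], the dead zone is ignored.

Thus $\ker L=\operatorname{span}\{\mathbf 1\}$, and every proper principal submatrix of $L$ is positive definite. The model of [1] is

$$
\begin{aligned}
T_i\dot p_i&=-p_i+\hat p_i+u_i,\qquad i\in\mathcal A,\\
M\dot\omega&=P^{in}+p-D\omega-CP,\\
\dot P&=BC^T\omega .
\end{aligned}\tag{1}
$$

Here $p_i$ is the power of a generator or HVDC link, $\hat p_i$ its schedule, $u_i$ its control order, and $T_i>0$. We put $p_i=0$ on $\mathcal N_P$. The vectors $\omega$, $P$ and $P^{in}$ are the frequency deviations, the line flows and the constant remaining injections. The diagonal matrices $M$ and $D$ are positive on $\mathcal N_G$ and zero elsewhere.

We call $P$ *physical* if $P=BC^T\theta$ for some angles $\theta$. This property is preserved by (1).

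The line limits $\underline P\le BC^T\varphi\le\overline P$ on an angle vector $\varphi$ are written as

$$g(\varphi):=G\varphi-h\le0 .$$

Each row $G_k$ is a row of $BC^T$ or of $-BC^T$, so $G\mathbf 1=0$. A line without limits contributes no rows.

## III. Distributed Emergency Frequency Control

### A. Optimal Emergency Frequency Control Problem

Let $c_i>0$ be the cost coefficients, called $\alpha_i$ and $\beta_i$ in [1]. Consider

$$
\min_{p,\varphi}\ \tfrac12\sum_{i\in\mathcal A}c_i(p_i-\hat p_i)^2
\quad\text{s.t.}\quad L\varphi=P^{in}+p,\quad g(\varphi)\le0 .\tag{2}
$$

The TS-OEFC problem of [1] is (2) with the extra variables $P$ and $(\omega_i)_{i\in\mathcal N_G}$, the extra cost $\frac12\omega^TD\omega$, and the extra constraint $P^{in}+p-D\omega-CP=0$.

**Assumption 2:** The TS-OEFC problem is feasible.

### B. Fully-Distributed and Semi-Distributed Control Laws

Both laws set $u_i=-(\omega_i+\lambda_i)/c_i$ and update the controller variables $\lambda$, $\varphi$ and $\gamma=(\gamma^+,\gamma^-)\ge0$. The measured quantity $M\dot\omega+D\omega+CP$ used in [1] equals $P^{in}+p$ by (1). The closed loop is therefore

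$$c_iT_i\dot p_i=-c_i(p_i-\hat p_i)-\omega_i-\lambda_i,\qquad i\in\mathcal A,\tag{3a}$$

$$M\dot\omega=P^{in}+p-D\omega-CP,\tag{3b}$$

$$B^{-1}\dot P=C^T\omega,\tag{3c}$$

$$\Lambda\dot\lambda=P^{in}+p-L\varphi,\tag{3d}$$

$$\Phi\dot\varphi=L\lambda-G^T\gamma,\tag{3e}$$

$$\Gamma\dot\gamma=g(\varphi)+\mu .\tag{3f}$$

The term $\mu$ represents the projection: $\mu_k=-g_k(\varphi)$ if $\gamma_k=0$ and $g_k(\varphi)\le0$, and $\mu_k=0$ otherwise. In particular,

$$\gamma\ge0,\qquad\mu\ge0,\qquad\mu^T\gamma=0.\tag{4}$$

In the *fully-distributed law*, $\Lambda,\Phi,\Gamma$ are the positive diagonal matrices of reciprocal gains $1/K^\lambda_i$, $1/K^\varphi_i$, $1/K^\gamma_k$. The *semi-distributed law* is obtained by putting $\Lambda_i=\Phi_i=0$ for $i\notin\mathcal N_D$.

### C. Solutions of the Closed Loop

Let $\xi=(p,\omega,P,\lambda,\varphi,\gamma)$. Let $Q$ be the diagonal matrix of the coefficients on the left of (3), and put $\|\xi\|^2=\xi^TQ\xi$. A component is *dynamic* if its coefficient is positive, and *algebraic* otherwise.

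The algebraic components are affine functions of the dynamic ones:

- In the semi-distributed law, the rows $i\notin\mathcal N_D$ of (3d) and (3e) determine $\varphi_i$ and $\lambda_i$ there. The coefficient matrix is a proper principal submatrix of $L$.
- In both laws, differentiating the rows $i\notin\mathcal N_G$ of (3b) gives $(L\omega)_i=\dot p_i$. With (3a), this determines $\omega_i$ there. The coefficient matrix is a proper principal submatrix of $L$ plus a nonnegative diagonal matrix. Conversely, with this choice of $\omega_i$, those rows of (3b) persist if they hold initially.

A state is *admissible* if $\gamma\ge0$ and it satisfies these affine relations and the rows $i\notin\mathcal N_G$ of (3b). The admissible set $\mathcal X$ is closed and convex, and $\|\cdot\|$ is a norm on differences of admissible states.

The only result on discontinuous systems that we use is the following [11, Theorem 2.5], restated in [2, Proposition 2.2]. *A Lipschitz vector field projected onto a closed convex polyhedron has, from each point of the polyhedron, a unique absolutely continuous solution on $[0,\infty)$.* The dynamic components obey an affine field projected onto $\{\gamma\ge0\}$. Hence each state in $\mathcal X$ starts a unique solution, which stays in $\mathcal X$.

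## IV. Properties Analysis

Assumptions 1 and 2 are in force throughout this section.

### A. Optimality

We first recover the static results [1, Theorems 1 and 2], together with the existence of an equilibrium.

**Theorem 1:**

1. Problem (2) has a solution $(p^*,\varphi^*)$, unique up to adding a multiple of $\mathbf 1$ to $\varphi^*$. The optima of the TS-OEFC problem are the solutions of (2) completed by $\omega=0$ and $CP=L\varphi^*$. If such a $P$ is physical, then $P=BC^T\varphi^*$, which satisfies the line limits.
2. For both laws, the set $\Omega_E$ of equilibria is nonempty and convex. Each equilibrium has $\omega=0$ and is a primal-dual optimum of the TS-OEFC problem.

*Proof.* 1) The feasible $p$ in (2) form a nonempty polyhedron, on which the cost is strictly convex and coercive. This gives a unique $p^*$, and $L\varphi^*=P^{in}+p^*$ gives $\varphi^*$. The extra cost in the TS-OEFC problem is nonnegative, and the choice $\omega=0$, $P=BC^T\varphi$ makes it zero for any feasible $(p,\varphi)$. This identifies the optima. If $P=BC^T\theta$, then $L(\theta-\varphi^*)=0$, so $P=BC^T\varphi^*$.

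2) At an equilibrium, (3c) gives $\omega=\omega_0\mathbf 1$. Subtracting (3d) from (3b) and summing over the buses gives $\omega_0\sum_iD_i=0$, so $\omega=0$. The remaining equilibrium equations are $CP=L\varphi$ and

$$
\begin{gathered}
c_i(p_i-\hat p_i)+\lambda_i=0\ \ (i\in\mathcal A),\qquad L\varphi=P^{in}+p,\qquad L\lambda=G^T\gamma,\\
g(\varphi)\le0,\qquad\gamma\ge0,\qquad\gamma^Tg(\varphi)=0 .
\end{gathered}\tag{5}
$$

These are the KKT conditions of (2). They have a solution because (2) has an optimum and affine constraints. With a zero multiplier for the extra constraint, they give the KKT conditions of the TS-OEFC problem. Finally, $g(\varphi)$ has the same value $g^*=g(\varphi^*)$ at all equilibria. Complementarity is thus the linear condition $\gamma^Tg^*=0$, and $\Omega_E$ is convex. ∎

### B. Asymptotic Stability

The analysis rests on one identity.

**Lemma 1:** For either law, any two solutions $\xi,\xi'$ satisfy, for almost all $t$,

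$$
\frac12\frac{d}{dt}\|\xi-\xi'\|^2
=-\sum_{i\in\mathcal A}c_i(p_i-p_i')^2-\sum_{i\in\mathcal N_G}D_i(\omega_i-\omega_i')^2-\mu^T\gamma'-\mu'^T\gamma .\tag{6}
$$

*Proof.* Subtract the two copies of (3) and take the inner product with $\xi-\xi'$. The couplings $(p,\omega)$, $(p,\lambda)$, $(\omega,P)$, $(\lambda,\varphi)$ and $(\varphi,\gamma)$ each occur twice with opposite signs, so they cancel. There remain the two sums and $(\gamma-\gamma')^T(\mu-\mu')$, which equals $-\mu^T\gamma'-\mu'^T\gamma$ by (4). ∎

Every term on the right of (6) is nonpositive. Hence distances between solutions never increase, every solution is bounded, and every equilibrium is Lyapunov stable.

We next define the obstruction to convergence. Let $\mathcal I=\{k:g_k^*=0\}$ be the set of binding limits. Let $\mathcal I_0\subseteq\mathcal I$ consist of those whose multiplier is zero at every equilibrium. For the fully-distributed law and $S\subseteq\mathcal I$, put

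$$H_S=L\Lambda^{-1}L+\sum_{k\in S}\Gamma_k^{-1}G_k^TG_k,\qquad H=H_{\mathcal I}.$$

These matrices are symmetric and positive semidefinite, with kernel $\operatorname{span}\{\mathbf 1\}$. A *hidden mode* is a real vector $v\ne0$ such that, for some $\nu>0$,

$$Hv=\nu^2\Phi v,\qquad (Lv)_i=0\ \ (i\in\mathcal A),\qquad G_kv=0\ \ (k\in\mathcal I_0).\tag{7}$$

This is an eigenvector test of the kind used for observability [12].

**Theorem 2:** Let $\xi$ be a solution with any initial state in $\mathcal X$.

1. Under either law, $p\to p^*$, $\omega\to0$, and $P$ converges. If $P(0)$ is physical, the limit of $P$ is $BC^T\varphi^*$, which satisfies the line limits.
2. Under the semi-distributed law, $\xi$ converges to a point of $\Omega_E$. The same holds under the fully-distributed law if there is no hidden mode.

*Proof.* **Step 1: A limit solution.** Fix $\xi^*\in\Omega_E$. Take any cluster point $\eta_0=\lim_j\xi(t_j)$ with $t_j\to\infty$, and let $\eta$ be the solution starting at $\eta_0$. By Lemma 1, $\xi(t_j+t)\to\eta(t)$ for every $t\ge0$.

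For each $s\ge0$, the functions $\|\xi(t)-\xi^*\|$ and $\|\xi(t+s)-\xi(t)\|$ are nonincreasing, so they have limits. Therefore

$$\|\eta(t)-\xi^*\|\ \text{ and }\ \|\eta(t+s)-\eta(t)\|\ \text{ are constant in }t.$$

For these pairs of solutions, every term on the right of (6) vanishes almost everywhere. Below, components refer to $\eta$ unless stated otherwise, and $x=\varphi-\varphi^*$.

**Step 2: The physical variables.** Since $\mu^*=-g^*$, the pair $(\eta,\xi^*)$ gives

$$p=p^*,\qquad\omega_i=0\ \ (i\in\mathcal N_G),\qquad\gamma_k=0\ \ (k\notin\mathcal I).$$

By (3b), $CP=P^{in}+p^*=L\varphi^*$ is constant. Then $L\omega=C\dot P=0$, so $\omega=0$ at all buses and $P$ is constant. Now (3a) gives $\lambda_i=\lambda_i^*$ on $\mathcal A$, and (3d) gives

$$\Lambda\dot\lambda=-Lx,\qquad (Lx)_i=0\ \ (i\in\mathcal A).\tag{8}$$

The cluster point was arbitrary, so along $\xi$ we have $p\to p^*$, $\omega\to0$ and $CP\to L\varphi^*$. Along $\xi$, the vector $P(t)-P(0)$ lies in the range of $BC^T$, on which $C$ is injective. Hence $P$ converges, and part 1 follows from Theorem 1.

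**Step 3: If $Lx\equiv0$, then $\xi$ converges.** In this case $x=a(t)\mathbf 1$ and $g(\varphi)=g^*$. Summing the rows of (3e) gives $\dot a=0$. By (8), $\Lambda\dot\lambda=0$. Also $\dot\gamma=0$, because $g_k(\varphi)=0$ on $\mathcal I$ and $\gamma_k=0$ off $\mathcal I$. Thus $\eta_0$ is an equilibrium. The distance $\|\xi(t)-\eta_0\|$ is nonincreasing and tends to zero along $t_j$, so $\xi(t)\to\eta_0$.

For the semi-distributed law, $\Lambda_i=0$ on $\mathcal N_P$, so (8) already gives $Lx\equiv0$. The proof for that law is complete.

**Step 4: The fully-distributed law.** The time-shifted pairs give, for every $s\ge0$ and almost all $t$,

$$\mu_k(t)\gamma_k(t+s)=\mu_k(t+s)\gamma_k(t)=0 .$$

By Fubini's theorem, $\mu_k(t)\gamma_k(t')=0$ for almost all $(t,t')$. So *for each $k$, either $\gamma_k\equiv0$ or $\mu_k=0$ almost everywhere*.

Let $S=\{k:\gamma_k\not\equiv0\}\subseteq\mathcal I$. Then $\Gamma_k\dot\gamma_k=G_kx$ for $k\in S$. Differentiating (3e) and using (8) gives $\Phi\ddot x=-H_Sx$. Hence

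$$x(t)=(a+bt)\mathbf 1+\sum_j\,(v_j\cos\nu_jt+w_j\sin\nu_jt),\tag{9}$$

where the finitely many $\nu_j>0$ are distinct, and $v_j,w_j$ solve $H_Sv=\nu_j^2\Phi v$.

Thus $Lx$ and $Gx$ are trigonometric polynomials with mean zero, and by integration $\lambda$ and $\gamma$ are trigonometric polynomials. A trigonometric polynomial of one sign with mean zero vanishes identically. We use this fact twice.

- For $k\in\mathcal I\setminus S$, (3f) gives $G_kx=-\mu_k\le0$. Hence $G_kx\equiv0$.
- Averaging (3e) shows that the means satisfy $L\bar\lambda=G^T\bar\gamma$. With Step 2, $(p^*,\varphi^*,\bar\lambda,\bar\gamma)$ therefore solves (5) and yields an equilibrium. For $k\in\mathcal I_0$ this forces $\bar\gamma_k=0$, and so $\gamma_k\equiv0$. Hence $\mathcal I_0\subseteq\mathcal I\setminus S$.

The sinusoids in (9) are linearly independent. So each $v_j$ and $w_j$ is annihilated by the rows $i\in\mathcal A$ of $L$ and by the rows $k\in\mathcal I\setminus S$ of $G$. On these vectors $H=H_S$, so they satisfy (7). We conclude that

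$$x(t)\text{ lies in the span of }\mathbf 1\text{ and the hidden modes.}\tag{10}$$

If there is no hidden mode, then $Lx\equiv0$ and Step 3 applies. ∎

This completes the convergence proof, with $\Psi=\mathcal X$. The next subsection shows that its extra hypothesis is necessary and almost always satisfied.

### C. Domain of Convergence

Consider the fully-distributed law. Choose $\xi^*\in\Omega_E$ with $\gamma_k^*>0$ for all $k\in\mathcal I\setminus\mathcal I_0$. By convexity, such equilibria exist and are dense in $\Omega_E$.

Choose $r>0$ so small that every admissible state with $\|\xi-\xi^*\|<r$ has $\gamma_k>0$ on $\mathcal I\setminus\mathcal I_0$ and $g_k(\varphi)<0$ off $\mathcal I$. Put

$$U=\{\xi\in\mathcal X:\ \|\xi-\xi^*\|<r,\ \ \gamma_k=0\text{ for }k\notin\mathcal I\}.$$

**Theorem 3:** Under the fully-distributed law, a solution starting in $U$ converges to an equilibrium if and only if its initial state satisfies

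$$v^T\Phi(\varphi-\varphi^*)=0,\qquad v^T(L\lambda-G^T\gamma)=0\tag{11}$$

for every hidden mode $v$. If a hidden mode exists, every neighborhood in $\mathcal X$ of every equilibrium contains a state whose solution does not converge.

*Proof.* By Lemma 1 the solution stays in the ball. There $\gamma_k$ stays zero off $\mathcal I$, and $\mu_k=0$ on $\mathcal I\setminus\mathcal I_0$.

For a hidden mode $v$, put $x=\varphi-\varphi^*$ and $y=v^T\Phi x$ along this solution. Then $\dot y=v^T(L\lambda-G^T\gamma)$ and

$$
\ddot y=v^TL\Lambda^{-1}(p-p^*-Lx)-\sum_{k\in\mathcal I}\Gamma_k^{-1}(G_kv)(G_kx+\mu_k)=-v^THx=-\nu^2y .
$$

Here we used that $Lv$ vanishes on $\mathcal A$, that $p-p^*$ vanishes off $\mathcal A$, and that $(G_kv)\mu_k=0$ on $\mathcal I$. So $y$ is a sinusoid, and (11) says that $y\equiv0$. This is necessary for convergence.

Conversely, suppose that $y\equiv0$ for every hidden mode. The same then holds along the limit solution of Step 1. Since $v^T\Phi\mathbf 1=\nu^{-2}v^TH\mathbf 1=0$, (10) forces $x(t)\in\operatorname{span}\{\mathbf 1\}$ along that solution. Step 3 gives convergence.

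For the last claim, replace $\varphi^*$ by $\varphi^*+\varepsilon v$ in $\xi^*$. For small $\varepsilon\ne0$, this state lies in $U$ and violates (11). The possible choices of $\xi^*$ are dense in $\Omega_E$, so the claim follows. ∎

Thus the states of $U$ that satisfy (11) always form a nonempty convex set $\Psi$ with the convergence property of [1, Theorem 3]. A domain that is a neighborhood of an equilibrium exists exactly when there is no hidden mode.

**Theorem 4:** If $\mathcal N_P=\varnothing$, there is no hidden mode. In general, with all other data fixed, the gains $(K_i^\varphi)_{i\in\mathcal N}$ for which a hidden mode exists form a set of Lebesgue measure zero.

*Proof.* If $\mathcal N_P=\varnothing$, (7) gives $Lv=0$. Then $Hv=0$, which contradicts $\nu>0$.

In general, $H$ does not depend on $\Phi$. A hidden mode with support $J$ lies in

$$W_J=\{v:\ v_i=(Hv)_i=0\ \ (i\notin J),\quad (Lv)_i=0\ \ (i\in\mathcal A)\}.$$

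We claim that $\dim W_J<|J|$. For $J=\mathcal N$ this holds because the rows of $L$ are nonzero. For a nonempty $J\ne\mathcal N$, the indicator vector $\mathbf 1_J$ is not in $W_J$. Otherwise $\mathbf 1_J^TH\mathbf 1_J=\mathbf 1^TH\mathbf 1_J=0$, which would put $\mathbf 1_J$ in $\ker H$.

Normalize a fixed coordinate of $v$ in $J$ to $1$. The pair $(v,\nu)$ then has at most $\dim W_J$ free parameters. It determines $K_i^\varphi=\nu^2v_i/(Hv)_i$ smoothly for $i\in J$. So $(K_i^\varphi)_{i\in J}$ lies in a null subset of $\mathbb R^J$. Fubini's theorem and a finite union over $J$ finish the proof. ∎

## V. Case Study

### A. System Description

Take a star with a generator at the center, bus 1. Its leaves are an HVDC bus 2 and passive buses 3 and 4. Let $B=I$ and use the fully-distributed law with $K_i^\lambda=K_i^\varphi=\kappa>0$. Choose the limits so wide that none is binding at the optimum. The other data are arbitrary.

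### B. Persistent Oscillation

The vector $v=(0,0,1,-1)^T$ satisfies $Lv=v$, so it is a hidden mode with $\nu=\kappa$. For any equilibrium and any small $\varepsilon\ne0$, put

$$\varphi(t)=\varphi^*+\varepsilon v\cos\kappa t,\qquad\lambda(t)=\lambda^*-\varepsilon v\sin\kappa t,\tag{12}$$

and keep $p=p^*$, $\omega=0$, $P=P^*$, $\gamma=0$. Direct substitution shows that (12) solves (3). It is a nonconstant periodic solution, arbitrarily close to the equilibrium.

The example also locates the gap in [1]. In the notation used there, $\dot x_1=0$ is deduced on the invariant set from

$$\Big(\frac{\partial L_1(x_1,w^*)}{\partial x_1}\Big)^T\dot x_1=-\dot x_1^TK^{x_1}\dot x_1 .$$

However, the dynamics follow the gradient at $(x_1,w)$, not at $(x_1,w^*)$. Along (12), the left side is zero, while the right side is negative whenever $\sin\kappa t\ne0$.

### C. Absence of an Open Domain

Suppose in addition that lines 1–3 and 1–4 have no limits, as is the case for most lines in the test system of [1]. Then $Gv=0$, and every solution satisfies

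$$
\frac{d}{dt}(\varphi_3-\varphi_4)=\kappa(\lambda_3-\lambda_4),\qquad
\frac{d}{dt}(\lambda_3-\lambda_4)=\kappa\big(P_3^{in}-P_4^{in}-(\varphi_3-\varphi_4)\big).
$$

This is an undamped oscillator, so convergence requires $\lambda_3(0)=\lambda_4(0)$. In this case no nonempty open subset of $\mathcal X$ can serve as $\Psi$, wherever it is located. For a general system with a hidden mode, we exclude only the open sets that contain an equilibrium.

## VI. Conclusion

For the linear MIDC model with a feasible optimal EFC problem and no dead zone, convergence of the distributed EFC follows from one distance identity. Comparing a limit solution with an equilibrium settles the physical variables and the semi-distributed law. Comparing it with its own time shifts removes the switching and settles the fully-distributed law. Under that law, the whole state converges from every admissible initial state exactly when there is no hidden mode, which is the case for almost all gains. Frequency restoration, optimal power allocation and the steady-state line limits on physical flows hold for all gains.

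## References

[1] Y. Liu, C. Shen, and Z. Wang, "Distributed emergency frequency control considering transient stability constraints in multi-infeed hybrid AC-DC system," arXiv:2210.07497, 2022.

[2] A. Cherukuri, E. Mallada, and J. Cortés, "Asymptotic convergence of constrained primal-dual dynamics," *Systems & Control Letters*, vol. 87, pp. 10–15, 2016.

[3] D. Feijer and F. Paganini, "Stability of primal-dual gradient dynamics and applications to network optimization," *Automatica*, vol. 46, 2010.

[4] A. Bacciotti and F. Ceragioli, "Nonpathological Lyapunov functions and discontinuous Carathéodory systems," *Automatica*, vol. 42, 2006.

[5] E. Mallada, C. Zhao, and S. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

[6] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *Journal of Functional Analysis*, vol. 13, pp. 97–106, 1973.

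[7] R. Goebel, "Stability and robustness for saddle-point dynamics through monotone mappings," *Systems & Control Letters*, vol. 108, 2017.

[8] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics," Parts I and II, arXiv:1707.07349 and arXiv:1707.07351, 2017.

[9] A. Hauswirth, L. Ortmann, S. Bolognani, and F. Dörfler, "Limit behavior and the role of augmentation in projected saddle flows for convex optimization," arXiv:2010.09496, 2020.

[10] P. You, Y. Liu, and E. Mallada, "A function-centric analysis of saddle flow dynamics: Stability and algorithm design," arXiv:2409.05290.

[11] A. Nagurney and D. Zhang, *Projected Dynamical Systems and Variational Inequalities with Applications*. Kluwer, 1996.

[12] M. L. J. Hautus, "Controllability and observability conditions of linear autonomous systems," *Indagationes Mathematicae*, vol. 31, 1969.
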